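\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
{\large\bf
Limits on decoding input variance and synchrony\\
from snapshots of the coupled Langevin model\\
with multiplicative noise}

\medskip
(Claude. Autonomous unpublished manuscript)
\end{center}

\begin{abstract}
Hasegawa has suggested that the variance and synchrony of an input can carry
information through an ensemble of $N$ coupled Langevin units. We determine,
up to a power of $\ln N$, how accurately either quantity can be decoded from
one trial when the other parameters are known. The units have linear
relaxation and linear multiplicative noise, start from rest, and are recorded
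at finitely many fixed times. The input has a constant positive variance and a
constant synchrony strictly between 0 and 1, and the noise correlations are
nonnegative. For multiplicative noise of bounded magnitude $\alpha$ and
spatial correlation $c_M$, the population variance decodes the signal with an
error of order $N^{-1/2}+\alpha^2+\alpha\sqrt{c_M}$. We prove that no decoder
improves on this by more than a factor $(\ln N)^K$, where $K$ is an absolute
constant. Thus any fixed $\alpha>0$ destroys the $N^{-1/2}$ law of Gaussian
models. For fixed $\alpha>0$ and $c_M<1$, a second decoder attains the error
$(\ln N)^{-1/2+o(1)}$, so some power of $\ln N$ is necessary in the lower
bound. The proof rests on a H\"ormander-type estimate in total variation for
nilpotent stochastic equations, with constants polynomial in the dimension and
in the step.
\end{abstract}

\noindent
{\it PACS No.}: 05.10.Gg, 05.40.Ca, 02.50.Tt

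\section{Introduction}

Spatial correlations in noise can prevent a large ensemble from averaging out
its fluctuations. The accuracy of a signal read from the mean activity may
then saturate as the number $N$ of units grows \cite{Zohary94,Moreno14}. A
signal carried by the variance appears to escape this limitation. In Gaussian
models with uniform correlations, a signal-dependent variance yields Fisher
information proportional to $N$, and a quadratic decoder has an error of order
$N^{-1/2}$ \cite{Abbott99,Shamir04}.

Hasegawa \cite{Hasegawa08} studied the coupled Langevin model with spatially
correlated additive and multiplicative noise by the augmented moment method
(AMM), which follows the first and second moments of the ensemble. He found
that these moments respond to the variance $\gamma_I$ and the synchrony $S_I$
of the input, and proposed that both may convey information. He also pointed
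out that multiplicative noise makes the distribution non-Gaussian, and
questioned the Gaussian calculation of the Fisher information (see also
Ref.~\cite{Hasegawa08b}).

The moments of the AMM are averages over trials, so they do not tell us how
well $\gamma_I$ or $S_I$ can be read from a single trial. In one trial the
population variance fluctuates with the common part of the noise. A decoder
might hope to correct for this by using the whole non-Gaussian shape of the
population distribution, which it can measure with an error of order
$N^{-1/2}$.

We show here that such a correction gains at most a power of $\ln N$. We treat
the linear units adopted in Ref.~\cite{Hasegawa08}, started from rest and
observed at finitely many fixed times, with constant $\gamma_I>0$ and
$0<S_I<1$ and nonnegative noise correlations. The result holds for any
coupling strength, and uniformly over multiplicative noise of bounded
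magnitude. In this setting a second-moment decoder is optimal up to a
logarithmic factor.

Section 2 gives the model, the two theorems and their proofs. Section 3
compares them with earlier work and discusses neuronal ensembles, and Sec.~4
concludes. Two estimates used in Sec.~2 are derived in the Appendices.

\section{Formulation}

\subsection{Adopted model}

We consider the Stratonovich equations
\begin{equation}
\begin{split}
\frac{dx_i}{dt}&=-\lambda x_i+H(u_i)+\delta I_i(t)+x_i\eta_i(t)+\xi_i(t),\\
u_i&=\frac{w}{N-1}\sum_{j\neq i}x_j+I(t)\qquad(i=1,\dots,N).
\end{split}
\label{eq:model}
\end{equation}
Here $\delta I$, $\eta$ and $\xi$ are independent Gaussian white noises with
intensities $\gamma_I$, $\alpha^2$ and $\beta^2$. Their correlation
coefficients between distinct units are $S_I$, $c_M$ and $c_A$, respectively.
This is the diffusion defined by the Fokker-Planck equation (A1) of
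Ref.~\cite{Hasegawa08}, with the choice $F(x)=-\lambda x$, $G(x)=x$ made
there. We assume the following.
\begin{itemize}
\item[(M1)] The parameters $\lambda>0$, $w\in\mathbb R$, $\beta\ge0$,
$c_A\in[0,1]$, $\gamma_I>0$ and $S_I\in(0,1)$ are fixed constants. The bounded
Lipschitz function $H$ and the bounded measurable input $I(t)$ are also fixed.
\item[(M2)] The parameters $\alpha\in[0,\alpha_0]$ and $c_M\in[0,1]$ may
depend on $N$, with $\alpha_0$ fixed.
\item[(M3)] Initially $x_i(0)=0$. The data are all the values $x_i(t_j)$, with
their labels $i$, at fixed times $0<t_1<\dots<t_q=T$.
\end{itemize}

We separate the private and common parts of the noise by setting
\begin{equation}
\begin{aligned}
a^2&=(1-c_M)\alpha^2, & v&=(1-S_I)\gamma_I+(1-c_A)\beta^2,\\
\sigma^2&=c_M\alpha^2, & b^2&=S_I\gamma_I+c_A\beta^2 .
\end{aligned}
\end{equation}
With independent Brownian motions $W_i$, $B_i$ and $U=(U^1,U^2)$,
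Eq.~(\ref{eq:model}) becomes
\begin{equation}
dx_i=H(u_i)\,dt+x_i\circ(a\,dW_i+\sigma\,dU^2-\lambda\,dt)
+b\,dU^1+\sqrt v\,dB_i .
\end{equation}
Both $b$ and $v$ are positive, and $(\gamma_I,S_I)\mapsto(b,v)$ is a local
diffeomorphism. If one of $\gamma_I$ and $S_I$ is known, an estimate of $v$
gives an estimate of the other with the same order of error.

Below, $C$ and $c$ are positive constants that may depend on the fixed
quantities, and $\dtv$ is the total variation distance. We write
$Y_N=O_P(r_N)$ if $Y_N/r_N$ is bounded in probability.

\subsection{Decoding error}

The relevant scale is
\begin{equation}
\Delta_N=N^{-1/2}+\alpha^2+\alpha\sqrt{c_M},
\end{equation}
which is comparable to $\max(N^{-1/2},a^2,\sigma)$.

\begin{theorem}
There is an absolute constant $K$ with the following property. Assume
{\rm (M1)--(M3)}, and let $P_N$ and $P_N'$ be the laws of the data for the
signals $(\gamma_I,S_I)$ and $(\gamma_I',S_I')$, the latter depending on $N$.
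If
\begin{equation}
|\gamma_I'-\gamma_I|+|S_I'-S_I|\le\Delta_N(\ln N)^{-K},
\label{eq:close}
\end{equation}
then $\dtv(P_N,P_N')\to0$ as $N\to\infty$.
\end{theorem}

Take two values of $S_I$, or of $\gamma_I$, at distance
$\Delta_N(\ln N)^{-K}$. By Theorem 1, every decoder misses one of them by at
least half this distance with probability at least $1/2-o(1)$.

In the other direction, let $X=N^{-1}\sum_ix_i$ and $s=\ln N/\ln\ln N$, and
define
\begin{align}
\hat v_1&=\frac{2\lambda}{1-e^{-2\lambda T}}\;
\frac1N\sum_j[x_j(T)-X(T)]^2,\\
\hat v_2&=\Big(\frac as\,\ln\Big|\frac1N\sum_je^{\mathrm i sx_j(T)}\Big|\Big)^2 .
\end{align}
The population variance in $\hat v_1$ is the single-trial counterpart of the
difference between the local and global fluctuations of the AMM.

\begin{theorem}
Assume {\rm (M1)--(M3)}.

{\rm (a)} We have $\hat v_1-v=O_P(\Delta_N)$.

{\rm (b)} If $\alpha>0$ and $c_M<1$ are fixed, then
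$\hat v_2-v=O_P((\ln N)^{-p})$ for every $p<1/2$. If moreover $c_M=0$, this
holds for every $p<1$.
\end{theorem}

\subsection{Removal of the coupling}

We call the model with $H=0$ the free model. Its units are independent and
identically distributed given $U$. Put $\bar u=w(N-1)^{-1}\sum_jx_j+I$. By
Girsanov's theorem, the coupled model is obtained by weighting the free model
with the stochastic exponential $\mathcal R_N$, at time $T$, of
\[
\int\frac{H(\bar u)}{b}\,dU^1
+\sum_i\int\frac{H(u_i)-H(\bar u)}{\sqrt v}\,dB_i .
\]
Since $|H(u_i)-H(\bar u)|\le C|x_i|/N$, the sum has expected quadratic
variation $O(1/N)$.

Pass to a subsequence on which $(a,\sigma)$ converges. Then
$\bar u\to w\bar x+I$ in mean square, where $\bar x(t)=\E[x_1(t)|U]$ is
computed in the free model with the limiting parameters. Hence $\mathcal R_N$
converges in probability to the stochastic exponential $\mathcal R(U)$ of
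$b^{-1}\int H(w\bar x+I)\,dU^1$. All these weights have mean one, so
Scheff\'e's lemma gives
\begin{equation}
\E|\mathcal R_N-\mathcal R(U)|\to0 .
\label{eq:weight}
\end{equation}
The same holds, with the same functional $\mathcal R$, for the primed signal
of Theorem 1. It suffices to prove both theorems along such subsequences. By
Eq.~(\ref{eq:weight}), every $O_P$ bound in the free model also holds in the
coupled model.

\subsection{Commutator method}

The source of the error is visible in the free model with $c_M=0$. There the
conditional variance $\Gamma$ of a unit given $U$ obeys
\begin{equation}
\frac{d\Gamma}{dt}=-2(\lambda-\alpha^2)\Gamma+v+\alpha^2\bar x(t)^2 .
\label{eq:Gamma}
\end{equation}
The random term $\alpha^2\bar x^2$ imitates a change of $v$. Theorem 1 needs
much more: typical paths of $U$ must imitate this change in the whole
conditional distribution, with an error $o(1/N)$. We shall arrange this by
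matching conditional moments up to order $\ln N$. The tool is the following
estimate, proved in Appendix A.

Let $\mathfrak A=\bigoplus_{j=0}^n\mathfrak A_j$, $n\ge2$, be a
finite-dimensional graded real associative algebra with unit. Let
$A\in\mathfrak A_2$ and $V_1,V_2\in\mathfrak A_1$, with $V_1\ne0$. Let
$\mathfrak h$ be the smallest subspace that contains $V_1,V_2$ and is closed
under commutators with $A,V_1,V_2$, and put $m=\dim\mathfrak h$. Define
$g_t=g_t(U)$ by
\begin{equation}
dg_t=g_t\,(A\,dt+V_1\circ dU^1+V_2\circ dU^2),\qquad g_0=1 .
\label{eq:g}
\end{equation}

\begin{proposition}
There is an absolute constant $K_0$ with the following property. Let $D$ be a
derivation of $\mathfrak A$ such that $DV_2=0$ and $(DV_1,DA)$ is one of
\[
(V_1,0),\qquad(0,[V_1,[V_1,A]]),\qquad(0,[V_2,A]).
\]
If $0<\varepsilon\le1/2$ and $|\delta|\le(\varepsilon/(mn))^{K_0}$, then the
laws of $g_1$ and $e^{\delta D}g_1$ are within $\varepsilon$ in total
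variation.
\end{proposition}

We also need the conditional law of a free unit to be smooth. Over any time
interval such a unit undergoes an affine map $x\mapsto e^{az+\zeta}x+y$. Here
$z$ is the increment of its Brownian motion $W$, and $\zeta$ is the increment
of $\sigma U^2-\lambda t$. A triple $(z,\zeta,y)$ followed by
$(z_1,\zeta_1,y_1)$ composes to
\[
(z+z_1,\ \zeta+\zeta_1,\ e^{az_1+\zeta_1}y+y_1).
\]
The next lemma is proved in Appendix B.

\begin{lemma}
Let $k\ge1$ be an integer, and take the triple of an interval whose length
lies in $[1/k,2/k]$. Compose it, on either side, with a deterministic triple
$(z_1,\zeta_1,y_1)$. Let $p_{z_1,y_1}\in L^1(\mathbb R^2)$ be the conditional
density, given $U$, of the components $(z,y)$ of the result. For
$|z_1|,|\zeta_1|,|y_1|\le1$, all derivatives of $p_{z_1,y_1}$ in $(z_1,y_1)$
of order at most $k+1$ have $L^1$ norm at most $\Lambda$. The random variable
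$\Lambda\ge1$ depends only on the increments of $U$ in the interval, and
$\E\Lambda\le(Ck^2)^{k+1}$.
\end{lemma}

\subsection{Lower bound}

We now prove Theorem 1. Let $k=\lceil\ln N\rceil$. Let $Q_U$ and $Q'_{U'}$ be
the conditional laws of the data in the free models with parameters $(b,v)$
and $(b',v')$. We shall couple the two Brownian motions $U$ and $U'$ so that
\begin{equation}
\E\,\dtv(Q_U,Q'_{U'})\to0 .
\label{eq:goal}
\end{equation}

Suppose first that $N^{-1/2}\ge\max(a^2,\sigma)$. Given $U$ and all $W_i$, the
$Nq$ variables $y$ belonging to the observation intervals are independent
Gaussians. Their means do not depend on $v$, and their variances are
proportional to $v$. Changing $v$ to $v'$ therefore costs at most
$C\sqrt N|v'-v|\to0$ in total variation. In this case we may assume $v'=v$.

\subsubsection{Matching the moments in one step}

Divide each observation interval into equal steps of length
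$\rho^2\in[k^{-8},2k^{-8}]$, and rescale a step to unit time. Let $\mathcal P$
be the space of polynomials in $(z,y)$ of degree at most $k$. For
$f\in\mathcal P$, put $\mu_t(f)=\E[f(z_t,y_t)|U]$. It\^o's formula gives the
closed linear system
\begin{equation}
d\mu_t(f)=\mu_t(Af)\,dt+\sum_{i=1}^2\mu_t(V_if)\circ dU^i,
\qquad\mu_0(f)=f(0,0),
\label{eq:mom}
\end{equation}
with
\begin{equation}
\begin{split}
A&=\rho^2\Big[\tfrac12(\partial_z+ay\partial_y)^2-\lambda y\partial_y
+\tfrac v2\,\partial_y^2\Big],\\
V_1&=\rho b\,\partial_y,\qquad V_2=\rho\sigma\,y\partial_y .
\end{split}
\end{equation}
These operators satisfy
\begin{equation}
[V_1,[V_1,A]]=\rho^4a^2b^2\,\partial_y^2,\qquad
[V_2,A]=-\rho^3\sigma v\,\partial_y^2 .
\label{eq:comm}
\end{equation}

Regard $\rho,b,v$ for a moment as indeterminates. Let $\mathfrak A$ be spanned
by the monomials $\rho^jb^{j_1}v^{j_2}$ with $j_1,j_2\le j\le k$, with
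coefficients in $\mathrm{End}(\mathcal P)$. Set $\rho^{k+1}=0$ and grade by
the power of $\rho$. Then $n=k$ and $m\le(k+1)^7$. By Eq.~(\ref{eq:comm}), the
derivations
\[
D_0=b\,\partial_b,\qquad D_1=2a^2\rho^2b^2\,\partial_v,\qquad
D_2=-2\sigma\rho v\,\partial_v
\]
are of the three types in Proposition 1.

Take $D=D_1$ if $a^2\ge\sigma$, and $D=D_2$ otherwise. The automorphism
$e^{\delta D}e^{\delta_0D_0}$ substitutes $(e^{\delta_0}b,v(\rho))$ for
$(b,v)$, where
\[
v(\rho)=v+2\delta a^2b^2\rho^2\qquad\mbox{or}\qquad
v(\rho)=ve^{-2\delta\sigma\rho},
\]
respectively. Choose $\delta_0$ and $\delta$ so that this pair equals
$(b',v')$ at the actual values of the parameters, with $\delta=0$ if $v'=v$.
Equation (\ref{eq:close}) gives $|\delta_0|+|\delta|\le Ck^{8-K}$.

Fix $K=17K_0+9$. For large $N$, Proposition 1 applies to both factors with
$\varepsilon=k^{-9}$. We can therefore couple $U$ and $U'$ on the step so that
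\begin{equation}
g_1(U)=e^{\delta D}e^{\delta_0D_0}g_1(U')
\label{eq:match}
\end{equation}
with probability at least $1-2k^{-9}$. Call the step successful if
Eq.~(\ref{eq:match}) holds and $|\zeta|\le1$. We couple different steps
independently. There are $O(k^8)$ steps and $\Pb(|\zeta|>1)=O(k^{-16})$, so
all steps are successful with probability $1-O(1/k)$.

The part of Eq.~(\ref{eq:match}) of degree one says that
\begin{equation}
bU^1_1=b'U'^1_1,\qquad\sigma U^2_1=\sigma U'^2_1 .
\label{eq:level1}
\end{equation}
In particular, $\zeta$ is the same in both systems.

Next apply Eq.~(\ref{eq:match}) to a monomial $f$ and evaluate at the origin.
The two sides become the Taylor polynomials of degree $k$ in $\rho$ of
$\mu_1(f)$ and $\mu_1'(f)$, where $\mu'$ is computed with $U'$, $b'$ and
$v(\rho)$. Both moments are entire functions of $\rho$. In the monomial basis,
$\partial_z$, $\partial_y$ and $y\partial_y$ have Euclidean operator norm at
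most $k$. For complex $|\rho|\le1/k$ the matrices in Eq.~(\ref{eq:mom}) are
thus bounded by $C$, and $\E|\mu_1(f)|+\E|\mu_1'(f)|\le C$. Cauchy's estimate
of the two Taylor remainders gives, at the actual value of $\rho$,
\begin{equation}
\E\big[\,|\mu_1(f)-\mu_1'(f)|\,;\ \mbox{the step is successful}\,\big]
\le C(k\rho)^{k+1}.
\label{eq:momclose}
\end{equation}

\subsubsection{From moments to distributions}

For one unit and one observation interval, replace the unprimed steps by the
primed ones in chronological order. Consider the step being replaced, with
triple $(z_1,\zeta_1,y_1)$. On at least one side it is adjacent to a block of
steps of total length in $[1/k,2/k]$, and this block is entirely primed or
entirely unprimed. Composition with the remaining steps cannot increase total
variation. It is therefore enough to compare the two conditional averages of
the density $p_{z_1,y_1}$ of Lemma 1.

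Expand $p_{z_1,y_1}$ about $(0,0)$ to degree $k$. On a successful step the
coefficients are the same for both systems, and have $L^1$ norm at most
$\Lambda$. The remainder has norm at most $4\Lambda(|z_1|+|y_1|)^{k+1}$. For
$|z_1|+|y_1|\le1$ this is Taylor's formula, and otherwise it follows by
bounding the density and the polynomial separately.

The polynomial terms are controlled by Eq.~(\ref{eq:momclose}). Since $y_1$ is
Gaussian given $W$ and $U^2$, we also have
$\E(|z_1|+|y_1|)^{k+1}\le(C\sqrt k\rho)^{k+1}$. Finally, $\Lambda$ is
independent of the step being replaced. On the event that all steps succeed,
one replacement thus has expected cost at most
\[
(Ck^2)^{k+1}(Ck\rho)^{k+1}\le(C/k)^{k+1}.
\]
Summing over the steps and over the $N\le e^k$ units, we obtain
\[
\E\,\dtv(Q_U,Q'_{U'})\le C/k+Ck^8e^k(C/k)^{k+1}\to0,
\]
which is Eq.~(\ref{eq:goal}).

It remains to restore $H$. By Eq.~(\ref{eq:level1}) and the continuity of
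Brownian paths, $\sup_t|U^1-U'^1|\to0$ in probability. The same holds for
$U^2$ if the limit of $\sigma$ is positive; otherwise $\mathcal R$ does not
depend on $U^2$. Both paths have the Wiener law. Approximating $\mathcal R$ in
$L^1$ by bounded Lipschitz functionals, we get
$\E|\mathcal R(U)-\mathcal R(U')|\to0$. Equations (\ref{eq:weight}) and
(\ref{eq:goal}) now give
\[
\dtv(P_N,P_N')\le\E|\mathcal R(U)-\mathcal R(U')|
+\E[\mathcal R(U)\,\dtv(Q_U,Q'_{U'})]+o(1)\to0 .
\]
This proves Theorem 1.

\subsection{Upper bounds}

We prove Theorem 2 in the free model, which suffices by Sec.~2.3. After the
Brownian motions are reversed in time, a unit is given by
\[
x(T)=\int_0^Te^{Z_t}(b\,dU^1_t+\sqrt v\,dB_t),\qquad
Z_t=aW_t+\sigma U^2_t-\lambda t .
\]
A subscript on $\E$ or $\mathrm{Var}$ indicates the only variable that is
averaged.

\subsubsection{Population variance}

The conditional variance of $x(T)$ given $U$ is
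\[
v\int_0^Te^{2\sigma U^2_t+2(a^2-\lambda)t}dt
+b^2\,\mathrm{Var}_W\Big(\int_0^Te^{Z}dU^1\Big).
\]
The first term is $v\int_0^Te^{-2\lambda t}dt+O_P(a^2+\sigma)$. The second has
mean $b^2\int_0^T\E\,\mathrm{Var}_W(e^{Z_t})\,dt=O(a^2)$. Fourth moments are
bounded, so the sampling error is $O_P(N^{-1/2})$. This proves part (a).

\subsubsection{Characteristic function}

Now $a>0$ and $\sigma$ are fixed. Put $\kappa=as\sqrt v$,
$f(t)=1/(1+\kappa t)$ and $e_\kappa=\sigma\sqrt\kappa+\ln\kappa$. With
integrals over $[0,T]$, we have
\begin{gather*}
\kappa^2\!\int f^2dt=\kappa+O(1),\qquad
-\kappa^2\!\int f^2\ln f\,dt=\kappa+O(\ln\kappa),\\
\kappa^2\!\int f^2(\sigma\sqrt t+t)\,dt=O(e_\kappa).
\end{gather*}
For complex $b'$ with $|\mathrm{Im}\,b'|\le\sqrt v$, define
\[
\Psi(b')=\E_W\exp\Big[\mathrm isb'\!\int(e^Z-f)\,dU^1
-\frac{\kappa^2}{2a^2}\int e^{2Z}dt\Big].
\]
For real $b'$, $|\Psi(b')|$ equals $|\E[e^{\mathrm isx(T)}|U]|$ in the model
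with parameters $(b',v)$.

The Cameron-Martin shift $aW\to aW+\ln f$ and Jensen's inequality give
\begin{equation}
\ln\Psi(0)\ge-\frac{\kappa^2}{2a^2}\int f^2(1+\E_We^{2Z})\,dt
=-\frac{\kappa}{a^2}+O_P(e_\kappa).
\label{eq:low}
\end{equation}
In the strip, the modulus of the integrand of $\Psi$ is at most the sum of its
values at $b'=\pm\mathrm i\sqrt v$. Using $e^Z\ge f(1+Z-\ln f)$, we get
\begin{align}
\E_{U^1}\sup|\Psi|
&\le2\,\E_W\exp\Big[\frac{\kappa^2}{2a^2}\int(f^2-2fe^Z)\,dt\Big]\nonumber\\
&\le2\,\E_W\exp\Big[-\frac{\kappa^2}{2a^2}\int f^2(1-2\ln f+2Z)\,dt\Big]
\nonumber\\
&\le\exp\Big[-\frac{3\kappa}{2a^2}+\frac{\kappa}{2a^2}+O_P(e_\kappa)\Big].
\label{eq:up}
\end{align}
The last step is a Gaussian integral, bounded by means of
$\int_t^Tf^2\le f(t)/\kappa$. Thus $\Psi$ is holomorphic in the open strip,
and $|\Psi|\le e^L\Psi(0)$ there with $L=O_P(e_\kappa)$.

We use Cartan's minimum modulus estimate \cite{Levin96} in the following form.
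Under such a bound, and for $0<\ell<1/2$, one has $|\Psi|\ge\ell^{CL}\Psi(0)$
on a fixed compact real interval, outside a set of length $\ell$. Take
$\ell=(\ln N)^{-K-2}$, and draw $b'$ uniformly from $[b,b+(\ln N)^{-K-1}]$.
Then Eqs.~(\ref{eq:low}) and (\ref{eq:up}) give
\[
\ln|\Psi(b')|=-s\sqrt v/a+O_P(e_\kappa\ln\ln N).
\]
In particular $|\Psi(b')|=N^{-o(1)}$ in probability, and the sampling error
$O_P(N^{-1/2})$ is negligible. Hence, for this random $b'$,
\[
\hat v_2-v=O_P\Big(\frac{\sigma\sqrt s+\ln s}{s}\,\ln\ln N\Big).
\]
By Theorem 1, replacing $b'$ with $b$ changes the law of the data by $o(1)$,
uniformly over the interval. The same bound therefore holds at $b$, which
proves part (b).

\section{Discussion}

\subsection{A comparison with related studies}

In the free model, the difference between the variance and the covariance of
the $x_i(T)$ has a nonzero derivative in each of $\gamma_I$ and $S_I$. A
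Gaussian vector with the same second moments would therefore reveal either
signal with error $N^{-1/2}$, as in Refs.~\cite{Abbott99,Shamir04}. By
Theorem 1, the true model admits no algebraic rate for fixed $\alpha>0$. For
these two signals, this confirms the objection to the Gaussian approximation
raised in Ref.~\cite{Hasegawa08}.

Information-limiting correlations \cite{Moreno14}, and their nonlinear
extension \cite{Yang21}, describe noise that acts exactly like a change of the
signal and makes the accuracy saturate. Here the imitation is produced by the
dynamics, through the commutators (\ref{eq:comm}). For $c_M<1$ it is not
exact, and by Theorem 2(b) the accuracy does not saturate.

Diffusion coefficients and common noise in particle systems have been studied
under high-frequency sampling \cite{Amorino22,Common26}. The fixed observation
times in (M3) are essential to Theorem 1, since the quadratic covariations of
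two continuously observed units determine $\gamma_I$ and $S_I$ exactly.

The closest statistical results that we know are those of Matias
\cite{Matias02} and of Butucea and Matias \cite{Butucea05}. They found
logarithmic rates for an unknown noise level in deconvolution, and read that
level from the decay of the characteristic function, as $\hat v_2$ does. Lower
bounds by moment matching are also well established \cite{Lepski99}. In those
problems one may choose the least favorable nuisance from a nonparametric
class. Our nuisance is the common noise, whose law is prescribed, so the
moments must be matched for most Brownian paths. Proposition 1 supplies this
step.

Total variation bounds for Brownian motions on Carnot groups of step two were
obtained by coupling in Ref.~\cite{Arnaudon24}. For any step, Baudoin and
Bonnefont \cite{Baudoin15} used dilations to bound horizontal derivatives of
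the heat semigroup in terms of the homogeneous dimension. Our
Eq.~(\ref{eq:logdet}) uses dilations in the same spirit. The rotation of
Gaussian variables in Appendix A, combined with counting the zeros of a
trigonometric polynomial, follows Kane \cite{Kane09}. We know of no earlier
bound for commutator perturbations of the drift that is polynomial in both the
dimension and the step.

\subsection{Application to neuronal ensembles}

Reference \cite{Hasegawa08} interprets $x_i$ as the firing rate of a neuron.
Under (M1)--(M3), our results describe how much pooling helps a code based on
input variance or synchrony. The usual $N^{-1/2}$ improvement continues until
$N$ is of order $(\alpha^2+\alpha\sqrt{c_M})^{-2}$. Beyond that size,
additional neurons gain at most a power of $\ln N$, whatever the readout.

The multiplicative noise need not be correlated for this to happen. When
$c_M=0$, the private multiplicative noise converts the synchronous part of the
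input into a common fluctuation of the variance, as Eq.~(\ref{eq:Gamma})
shows. Both ingredients matter. The rate $N^{-1/2}$ holds for $\alpha=0$ by
Theorem 2(a). It also holds for $v$ in the free model with $b=\sigma=0$, where
the units are independent and their variance is proportional to $v$.

\section{Conclusion}

We have studied single-trial decoding of the input variance and synchrony in
the coupled Langevin model. Under assumptions (M1)--(M3), with the remaining
parameters known, we have shown that
(i) the population variance decodes either signal with an error of order
$\Delta_N=N^{-1/2}+\alpha^2+\alpha\sqrt{c_M}$,
(ii) no decoder resolves changes smaller than $\Delta_N(\ln N)^{-K}$, and
(iii) for fixed $\alpha>0$ and $c_M<1$, the optimal error lies between two
negative powers of $\ln N$.

These statements are asymptotic in $N$. The constant $K$ given by our proof is
large, and we have not determined the best exponent. Negative correlations and
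nonlinear $F$ and $G$ are not covered.

\appendix
\section*{Appendix A: Derivation of Proposition 1}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

All constants in this appendix are absolute. We use three known facts.
\begin{itemize}
\item[(P1)] {\it Markov and Remez inequalities} \cite{Borwein95}. Let $f$ be a
polynomial of degree at most $n$, $n\ge2$, on an interval of length $\ell$.
Then $\sup|f'|\le2n^2\ell^{-1}\sup|f|$. If $|f|\le1$ outside a fraction
$2n^{-2}$ of the interval, then $\sup|f|\le C$. By duality, both hold for
polynomials with values in a Hilbert space.
\item[(P2)] {\it Carbery-Wright inequality} \cite{Carbery01}. A nonzero
polynomial $f$ of degree at most $d$ in Gaussian variables satisfies
$\Pb(|f|\le r\,\E|f|)\le Cd\,r^{1/d}$. By approximation, this holds in the sum
of the Wiener chaoses of order at most $d$.
\item[(P3)] {\it Brudnyi-Ganzburg inequality} \cite{Brudnyi73}. A polynomial
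of degree $j$ that is bounded by 1 on half the volume of a ball in
$\mathbb R^m$ is bounded by $(8m)^j$ on the ball.
\end{itemize}

Write $\Ad(g)Y=gYg^{-1}$ and $\ad_AY=[A,Y]$. In a basis of $\mathfrak h$
consisting of homogeneous elements, define the Malliavin matrix and its norm
by
\[
\mathsf C_t=\sum_i\int_0^t(\Ad(g_s)V_i)(\Ad(g_s)V_i)^{\mathsf T}ds,\qquad
|Y|_t^2=Y^{\mathsf T}\mathsf C_t^{-1}Y .
\]
The matrix is almost surely invertible, by the usual argument
\cite{Nualart06}. Indeed, the space
$\bigcap_{t>0}\mathrm{span}\{\Ad(g_s)V_i:s\le t\}$ is deterministic by the
zero-one law, and by It\^o's formula a functional vanishing on it vanishes on
all the commutators that span $\mathfrak h$. The norm $|Y|_t$ decreases with
$t$.

Applying $D$ to Eq.~(\ref{eq:g}) gives
\begin{equation}
Y_t:=(Dg_t)g_t^{-1}=\int_0^t\Ad(g_s)\,(DA\,ds+DV_1\,dU^1_s).
\label{eq:Y}
\end{equation}
There is no It\^o correction because $[V_1,DV_1]=0$. We first bound $|Y_1|_1$,
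and then use the bound to construct a transport map.

\subsection*{A.1\quad One short interval}

We claim that for $t>0$ and $0<h\le1$,
\begin{equation}
\E\big[\,|Y_{t+h}-Y_t|_t^2\,\big|\,\mathcal F_t\big]^{1/2}\le Cn^5/h
\label{eq:one}
\end{equation}
outside an $\mathcal F_t$-measurable event of probability at most
$Cmn^9h/t$. Here $\mathcal F_t$ is generated by $U$ up to time $t$.

Let $\tilde g_s=g_t^{-1}g_{t+s}$, a copy of $g$ driven by the shifted Brownian
motion $\tilde U$. It is independent of the Euclidean norm
$\|Y\|=|\Ad(g_t)Y|_t$. By Brownian scaling, $\det\mathsf C_t$ has the law of
$t^Q\det\mathsf C_1$, where $Q\le mn$ is the sum of the degrees of the basis
elements. Its logarithm is integrable by (P2). Hence, for $r>0$,
\begin{equation}
\E\ln\Big(1+\sum_i\int_0^r\|\Ad(\tilde g_s)V_i\|^2ds\Big)
\le\E\ln\frac{\det\mathsf C_{t+r}}{\det\mathsf C_t}\le\frac{mnr}{t}.
\label{eq:logdet}
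\end{equation}
Outside an $\mathcal F_t$-event of probability $2mn^5r/t$, the sum of
integrals therefore exceeds 1 with conditional probability at most $n^{-4}$.
Fix such a past. For the rest of this subsection, probabilities and means are
conditional on it. For $s$ uniform on $[0,r]$ we have
\begin{equation}
\Pb\big(\|\Ad(\tilde g_s)V_i\|>n^2r^{-1/2}\big)\le2n^{-4}.
\label{eq:most}
\end{equation}

Write $\Ad(\tilde g_s)=\sum_jG_j(s)$, where $G_j$ raises the degree by $j$,
and put
\[
\nu_j(Y)=(\E\|G_j(1)Y\|^2)^{1/2}.
\]
For each $\rho\ge0$, the value $\sum_j\rho^jG_j(1)V_i$ has the law of
$\Ad(\tilde g_{\rho^2})V_i$. By Eq.~(\ref{eq:most}), with probability at least
$1/2$ its norm exceeds $n^2r^{-1/2}$ for at most a fraction $4n^{-4}$ of the
values $\rho^2\in[0,r]$. These make up at most a fraction $2n^{-2}$ of the
values $\rho\in[0,\sqrt r]$. On this event (P1) gives
\[
\|G_j(1)V_i\|\le C\,(2n^2r^{-1/2})^{j+1}/j!\,.
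\]
Now $\|G_j(1)V_i\|^2$ has degree at most $2j$ in $\tilde U$. By (P2), passing
from this bound to the root mean square costs a factor $(Cj)^j$, which $j!$
reduces to $C^j$. Thus
\begin{equation}
\nu_j(V_i)\le R^{j+1},\qquad R=Cn^2r^{-1/2}.
\label{eq:nuV}
\end{equation}

We next pass to commutators. With
$\mathcal L=\ad_A+\frac12\sum_i\ad_{V_i}^2$, It\^o's formula reads
\[
dG_j=G_{j-2}\mathcal L\,ds+\sum_iG_{j-1}\ad_{V_i}\,d\tilde U^i .
\]
The mean of $G_j(1+s)Y$ given $\tilde U$ up to time 1 is the polynomial
$\sum_ls^lG_{j-2l}(1)\mathcal L^lY/l!$. For $j\le n$ and $0\le s\le1/n$, its
$L^2$ norm is at most $(1+s)^{j/2}\nu_j(Y)\le2\nu_j(Y)$. By (P1),
\[
\nu_{j-2}(\mathcal LY)\le4n^3\nu_j(Y).
\]
Differentiating $\E\|G_j(s)Y\|^2=s^j\nu_j(Y)^2$ at $s=1$ then gives
\[
\sum_i\nu_{j-1}([V_i,Y])^2
\le j\nu_j(Y)^2+2\nu_j(Y)\nu_{j-2}(\mathcal LY)\le9n^3\nu_j(Y)^2 .
\]
For $j>n$ the left sides of both inequalities vanish. It follows that
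$\nu_{j-2}([A,Y])\le Cn^3\nu_j(Y)$ as well.

Choose $r=Cn^4h$ so that $R=1/(2\sqrt h)$. Equation (\ref{eq:nuV}) and the
last inequalities give $\nu_j(DA)\le Cn^5R^{j+4}$. Summing over $j$, we see
that for $s\le h$ the $L^2$ norms of $\|\Ad(\tilde g_s)DA\|$ and
$\|\Ad(\tilde g_s)V_1\|$ are at most $Cn^5R^4$ and $2R$. Inserting these in
Eq.~(\ref{eq:Y}) and using the It\^o isometry, we obtain Eq.~(\ref{eq:one}).

\subsection*{A.2\quad The whole interval}

Divide $[0,1]$ into $M$ cells of length $h=1/M$, numbered $l=0,\dots,M-1$. Let
$Y^{(l)}$ be the increment of $Y_t$ over cell $l$. The exceptional
probabilities in Eq.~(\ref{eq:one}) are too large for a union bound over the
cells. We gain a second small factor by also using the future of each cell.

The reversed process $\hat g_t=g_1^{-1}g_{1-t}$ solves Eq.~(\ref{eq:g}) with
$-A$ in place of $A$, driven by $U_{1-t}-U_1$. The hypothesis on $D$ is
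unchanged. For this process the increment over the reflected cell is
$-\Ad(g_1^{-1})Y^{(l)}$, and the Malliavin matrix at time 1 is
$\Ad(g_1^{-1})\mathsf C_1\Ad(g_1^{-1})^{\mathsf T}$. The norm $|Y^{(l)}|_1$ is
thus the same in both descriptions, and Eq.~(\ref{eq:one}) may be applied from
either side.

Call a cell bad if both its past and its future are exceptional, an empty side
counting as exceptional. The two sides are independent. With $p=Cmn^9$, the
probability that some cell is bad is at most
\[
\sum_l\frac{4p^2}{(l+1)(M-l)}\le Cp^2M^{-1/2}.
\]
Also $\E[\,|Y^{(l)}|_1;\ \mbox{cell $l$ is not bad}\,]\le Cn^5M$. Taking
$M=\lceil(p/\varepsilon)^4\rceil$, we conclude that
\begin{equation}
\Pb\big(|Y_1|_1>n^5M^2/\varepsilon\big)\le C\varepsilon .
\label{eq:range}
\end{equation}

\subsection*{A.3\quad Polynomials on a sphere}

Let $f$ be a polynomial of degree at most $d$ that does not vanish identically
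on the unit sphere $S^m$. We claim that, for all $\theta\in S^m$ outside a set
of normalized measure $\varepsilon$,
\begin{equation}
\Big|\frac{f(\theta')}{f(\theta)}-1\Big|\le\varepsilon
\quad\mbox{for all $\theta'\in S^m$ with }
|\theta'-\theta|\le\frac{c\,\varepsilon^2}{md^2}.
\label{eq:sphere}
\end{equation}

For $z\perp\theta$, put
\[
\phi(z)=\frac{(1+|z|^2)^d}{f(\theta)}\,
f\Big(\frac{(1-|z|^2)\theta+2z}{1+|z|^2}\Big).
\]
This is a polynomial of degree at most $2d$, with $\phi(0)=1$. Let
$(\theta,e)$ be a uniform orthonormal pair. The trigonometric polynomial
$f(\theta\cos\varphi+e\sin\varphi)$ has at most $2d$ complex zeros per period,
and its law is invariant under translation in $\varphi$. Setting
$t=\tan(\varphi/2)$, we see that $\phi(te)$ has a complex zero with
$|t|\le r\le1/2$ with probability at most $Cdr$.

Take $r=c\varepsilon/d$. Outside a set of $\theta$ of measure $\varepsilon$,
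at least half of the directions $e$ give no such zero. In those directions,
factoring $\phi(te)$ shows that the homogeneous part $\phi_j$ of degree $j$
satisfies $|\phi_j(e)|\le(2d/r)^j/j!$. By (P3),
$|\phi_j(z)|\le(16md|z|/r)^j/j!$ for every $z$. Summing over $j\ge1$ gives
Eq.~(\ref{eq:sphere}).

\subsection*{A.4\quad The transport map}

Let $\omega_0,\dots,\omega_m$ be independent planar Brownian motions. For each
$\theta\in S^m$, the path $U_\theta=\sum_j\theta_j\omega_j$ is again a
Brownian motion. The map $\Phi(\theta)=g_1(U_\theta)$ is a polynomial in
$\theta$, whose component in $\mathfrak A_j$ has degree at most $j$. Define
\[
Y(\theta)=(D\Phi)\Phi^{-1},\qquad
\Theta(\theta)e=(\partial_e\Phi)\Phi^{-1}
=\sum_i\int_0^1\Ad(g_s)V_i\,dU^i_e\quad(e\perp\theta).
\]
Both take values in $\mathfrak h$.

Fix $\theta$ and an orthonormal basis of $\theta^\perp$. The corresponding
paths $U_e$ are independent of each other and of $U_\theta$. Given $U_\theta$,
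we therefore have $\Theta=\mathsf C_1^{1/2}\mathsf G$, where $\mathsf G$ is an
$m\times m$ matrix of independent standard Gaussians. The reciprocal length of
each row of $\mathsf G^{-1}$ is distributed as the modulus of a standard
Gaussian, so $\Pb(\|\mathsf G^{-1}\|>m^2/\varepsilon)\le\varepsilon$. By
Eq.~(\ref{eq:range}), the tangent vector field $\chi=\Theta^{-1}Y$ satisfies
\[
|\chi(\theta)|\le M_1:=m^2n^5M^2/\varepsilon^2
\]
with probability at least $1-C\varepsilon$.

The functions
\[
J=\det(\Theta\Theta^{\mathsf T}),\qquad
J\,(1+|\chi|^2)=\det(\Theta\Theta^{\mathsf T}+YY^{\mathsf T})
\]
are polynomials on $S^m$ of degree at most $d=2m(n+2)$, and almost surely
neither vanishes identically. Let $\mathcal G$ be the set of $\theta$ at which
$J>0$, $|\chi|\le M_1$, and Eq.~(\ref{eq:sphere}) holds for both polynomials.
With $\pi$ the uniform probability on $S^m$, Fubini's theorem gives
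$\E\,\pi(\mathcal G^c)\le C\varepsilon$.

Within distance $r_1=c\varepsilon^2/(md^2)$ of a point of $\mathcal G$ we have
$J>0$ and $|\chi|\le3M_1$. For $|\delta|\le r_1/(4M_1)$, the flow
$\psi_\delta$ of $\chi$ is therefore defined on a neighborhood of
$\mathcal G$, is injective, and moves points of $\mathcal G$ by less than
$r_1$. Since $\partial_\chi\Phi=D\Phi$, we have
\[
\Phi(\psi_\delta\theta)=e^{\delta D}\Phi(\theta).
\]
Differentiating, and using that $e^{\delta D}$ is an algebra automorphism, we
get $\Theta(\psi_\delta\theta)\,d\psi_\delta=e^{\delta D}\Theta(\theta)$. The
derivation $D$ preserves $\mathfrak h$. There it either raises the degree or
counts the factors $V_1$, so $|\mathrm{tr}_{\mathfrak h}D|\le mn$. Hence on
$\mathcal G$
\[
|\det d\psi_\delta|=e^{\delta\,\mathrm{tr}_{\mathfrak h}D}
\sqrt{J(\theta)/J(\psi_\delta\theta)}\ge(1+C\varepsilon)^{-1}.
\]

For any Borel set $\mathcal B\subset\mathfrak A$, a change of variables now
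gives
\[
\pi(e^{\delta D}\Phi\in\mathcal B)
\le\pi(\mathcal G^c)+(1+C\varepsilon)\,\pi(\Phi\in\mathcal B).
\]
Averaging over the $\omega_j$, we find
$\Pb(e^{\delta D}g_1\in\mathcal B)\le\Pb(g_1\in\mathcal B)+C\varepsilon$. The
threshold $r_1/(4M_1)$ is at least a fixed power of $\varepsilon/(mn)$.
Replacing $\varepsilon$ by $\varepsilon/C$ proves Proposition 1.

\section*{Appendix B: Derivation of Lemma 1}

Let the interval be $[0,\tau]$, and put $Z_t=aW_t+\sigma U^2_t-\lambda t$.
Condition on $U$ and on the bridge $W_t-zt/\tau$, which is independent of
$z=W_\tau$. As a function of $z$, the factor $e^{Z_\tau-Z_t}$ has the form
$e_t(z)=e_t(0)e^{az(1-t/\tau)}$. The pair $(z,y)$ then has the density
\[
p(z,y)=\frac{1}{2\pi\sqrt{\tau\Sigma(z)}}
\exp\Big[-\frac{z^2}{2\tau}-\frac{(y-\bar y(z))^2}{2\Sigma(z)}\Big],
\]
where
\[
\bar y(z)=b\int_0^\tau e_t(z)\,dU^1_t,\qquad
\Sigma(z)=v\int_0^\tau e_t(z)^2dt
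\]
are entire functions of $z$.

Let $r_0=1/(2+2\alpha_0)$. For real $z$ and complex $z'$ with $|z'-z|\le r_0$,
both $\mathrm{Re}\,\Sigma(z')$ and $|\Sigma(z')|$ are comparable to
$\Sigma(z)$. Thus $\ln p$ is holomorphic in the polydisc of radius $r_0$ about
each real point $(z,y)$. It is bounded there by $C\Xi$, where
\[
\Xi=k(1+z^2)+\Sigma(z)
+\frac{1+y^2+\max_{|z'-z|\le r_0}|\bar y(z')|^2}{\Sigma(z)} .
\]
Consequently $|p|\le Cp(z,y)$ within complex distance $c/\Xi$ of that point.

Depending on the side, composition with $(z_1,\zeta_1,y_1)$ turns the density
into
\[
e^{-az_1-\zeta_1}\,p\big(z-z_1,\,e^{-az_1-\zeta_1}(y-y_1)\big)
\quad\mbox{or}\quad
p\big(z-z_1,\,y-e^{a(z-z_1)+\zeta}y_1\big).
\]
Let $|z_1|,|\zeta_1|,|y_1|\le1$, and rename the argument of $p$ as $(z,y)$. A
complex change of $(z_1,y_1)$ of size $r\le1$ moves this argument by at most
$Cr(1+|y|+e^{az+\zeta})$. Put $\Xi'=\Xi\,(1+|y|+e^{az+\zeta})$. By Cauchy's
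estimate, every derivative of order at most $k+1$ is bounded by
$(Ck\Xi')^{k+1}$ times the density itself. Integrating, and averaging over the
bridge, we may take
\[
\Lambda=\E[(Ck\Xi')^{k+1}\,|\,U].
\]

It remains to bound $\E\Lambda$. Let $\Omega=\sup_{t\le\tau}e^{4|Z_t|}$, and
let $j$ be any fixed positive integer. Since $\tau\le2/k$, the $L^{jk}$ norms
of $z$ and $\Omega$ are bounded by a constant. Given $W$ and $U^2$, the
variables $y$ and $\bar y(z')$ with $|z'-z|\le2r_0$ are centered Gaussians
with mean square at most $C\Omega/k$. Their $L^{jk}$ norms are therefore
bounded too. Cauchy's formula on the circle of radius $2r_0$ gives the same
for the maximum in $\Xi$. Finally, $\Sigma\le C\Omega$ and
$1/\Sigma\le Ck\Omega$. H\"older's inequality yields
$\|\Xi'\|_{L^{k+1}}\le Ck$, so $\E\Lambda\le(Ck^2)^{k+1}$. This proves
Lemma 1.

\end{document}
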